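# Four Tokens-per-Parameter Ratios Are Necessary and Sufficient to Learn a Scaling Law of Unknown Form at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling laws predict a language model's loss from its parameter count $N$ and token count $D$, and are often fitted on runs that share a few tokens-per-parameter (TPP) ratios $D/N$. Existing guarantees for such collinear designs take the formula of the law as known. We allow any separable law $L=\phi(f(N)+g(D))$ with three unknown smooth monotone functions, which includes the Chinchilla, Kaplan, Droppo-Elibol and Skaling laws. Suppose $f$ and $g$ have $s\ge5$ derivatives and there are $m$ noisy runs. We prove that the best design with $K$ ratios has minimax squared holdout error of order $1$ for $K\le2$, $m^{-3s/(3s+2)}$ for $K=3$, and $m^{-2s/(2s+1)}$ for $K\ge4$. No two-dimensional design improves on the last rate, even adaptively. These rates follow from an explicit criterion that can be computed from the ratios before training. We also show that small runs at three ratios determine every closed-form separable law at all scales, without knowledge of its formula. Two ratios do not determine even the exponent of the compute-optimal model size.

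## 1 Introduction

Scaling laws are used to predict the loss of training configurations that have not been run (Kaplan et al., 2020; Hoffmann et al., 2022). The runs behind a fit often lie on a few rays $D=k_\ell N$, while the predictions concern other ratios.

Kricheli et al. (2026) asked when such a *collinear* design supports these predictions. They showed that one ray is ill-conditioned for four parametric laws, and derived a diversity threshold that leads to a recipe with two widely spaced ratios. Their guarantees are linearizations around a known formula. For $K\ge2$ rays, their main theorem does not order collinear and non-collinear designs. Yet their non-collinear grid beats a 12-ray fan in 97.3% of comparisons, and they trace some of the largest errors to bias.

The formula itself is in dispute. Videau et al. (2026) find that changing only the way the $N$ and $D$ terms are coupled can move the predicted optimal ratio a hundredfold at frontier scale. We therefore ask what a collinear design can learn when neither the two terms nor their coupling is known.

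**Key contributions.**

1. A non-asymptotic criterion that bounds the holdout error of every collinear design from below, for every estimator. One estimator attains it up to a constant, for power couplings and, on slowly narrowing fans, for arbitrary couplings (Theorem 1).
2. The optimal error for each number of ratios. Four is the least number that matches unrestricted designs (Theorem 2).
3. The corresponding rates for ratios that stay fixed as runs are added, and a bias amplification that no number of interior rays removes (Corollary 1).
4. Identification and consistent prediction at all scales from three ratios, for every closed-form separable law (Theorem 3).

**Paper road-map.** Section 2 reviews earlier work, Section 3 states the results, and Section 4 gives a design recipe and the limits of the analysis. All proofs are in the Appendix.

## 2 Related work

Kricheli et al. (2026) is the closest work. It treats the laws of Hoffmann et al. (2022), Muennighoff et al. (2023), Kaplan et al. (2020) and Droppo and Elibol (2021). It measures TPP diversity by the variance of the numbers $k_\ell^{-\beta}$, where $\beta$ is the data exponent, and suggests a third ratio as an optional diagnostic. Later work certifies parametric fits (Mlodozeniec and Frei, 2026), allocates runs for log-linear fits (Lourie et al., 2026), and studies the coupled Skaling law (Videau et al., 2026). Each of these works with a specified formula.

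Additive models can be estimated at the one-dimensional rate (Stone, 1985), also with an unknown link (Horowitz and Mammen, 2007) or dependent covariates (Ferrere et al., 2026). These results measure error under the training distribution or assume that it has a joint density. Classical uniqueness theorems for additive representations likewise use two-dimensional domains (Debreu, 1960; Chateauneuf and Wakker, 1993). A union of rays has zero area and is an extreme case of concurvity (Buja et al., 1989).

We borrow three ideas. Diophantine approximation controls small Fourier multipliers in boxcar deconvolution (Johnstone and Raimondo, 2004; De Canditiis and Pensky, 2006; Pensky and Sapatinas, 2011). Lemma 2 applies the Hoeffding-type identity of Cambanis et al. (1976) to a particular pair of couplings. One of our lower bounds uses the hyperrectangle method of Donoho et al. (1990).

**Relative to earlier analyses.** The new elements are a minimax analysis of prediction off the rays, uniform in their spread and placement, and the recovery of an unknown link from three lines. The trade-off between these two tasks fixes the number of ratios.

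## 3 Formal analysis

Informally, two things can hide from a collinear design. First, a change of coupling can be offset by changes of $f$ and $g$, exactly on two rays and approximately between them. Second, an oscillation added to $g$ and subtracted from $f$ almost cancels if its period almost divides every gap between the log-ratios. Theorem 1 shows that, under its hypotheses, these two effects account for the whole error.

Write $x=\log(N/N_0)$ and $y=\log(D/D_0)$, in any fixed base. The holdout is the square $\mathcal H=[0,1]^2$. Fix a margin $\mu\in(0,1]$, and put $I_n=[-n\mu,1+n\mu]$ and $\Omega=I_6^2$.

**Definition 1 (Separable laws).** Fix an integer $s\ge5$, a range $\mathcal Y=[L_-,L_+]\subset(0,\infty)$ and constants $\Lambda,\Lambda_1,\Lambda_2,\dots$. Let $\Psi$ be any family of smooth *links* $\psi:\mathcal Y\to\mathbb R$ with $\psi'\ge1/\Lambda$ and $\|\psi\|_{C^n}\le\Lambda_n$ for all $n$. The class $\mathcal L$ consists of all $L:\Omega\to\mathcal Y$ such that

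$$\psi(L(x,y))=f(x)+g(y),\qquad \psi\in\Psi,\quad \|f\|_{H^s},\|g\|_{H^s}\le\Lambda,\quad f',g'\le-1/\Lambda .$$

Here $H^s$ is the Sobolev space on $I_6$, and $\phi=\psi^{-1}$. We assume that $\Psi$ contains $t\mapsto t^\lambda$ for all $\lambda$ near $1$. We also assume that some Chinchilla law $L_0=E+AN^{-\alpha}+BD^{-\beta}$ satisfies the constraints on $f$, $g$ and the range strictly.

The family $\Psi$ may contain all links that obey the bounds. We speak of *power links* when $\Psi=\{t^\lambda\}$, with $\lambda$ in a compact subinterval of $(0,\infty)$.

**Definition 2 (Designs and holdout risk).** A *collinear design* is a list $\mathbf h=(h_1<\dots<h_K)$ of rays $y=x+h_\ell$ that meet $\Omega$. Ray $\ell$ has TPP ratio $k_\ell$, where $h_\ell=\log(k_\ell N_0/D_0)$. A strategy chooses $m$ points of $\Omega$ on these rays, possibly randomly and adaptively. It observes

$$Y_i=L(x_i,y_i)+\sigma\zeta_i,$$

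with fixed $\sigma>0$ and independent standard Gaussian $\zeta_i$, and returns a function $\hat L$. The risk of the design is

$$\mathcal R_m(\mathbf h)=\inf_{\text{strategies}}\ \sup_{L\in\mathcal L}\ \mathbb E\|\hat L-L\|^2_{L^2(\mathcal H)} .$$

The non-collinear risk $\mathcal R_m^{\rm NC}$ is defined in the same way, with points anywhere in $\Omega$.

### 3.1 The holdout error of a collinear design

**Definition 3 (Coverage criterion).** For $K\ge2$, let $w=h_K-h_1$ be the spread, and put

$$U=\max_\ell\,(h_\ell-h_1)(h_K-h_\ell),\qquad V(\xi)=1-\Big|\frac1K\sum_{\ell=1}^K \mathrm e^{\mathrm i\xi h_\ell}\Big|^2 .$$

Let $P=w\lfloor1/w\rfloor$ if $w\le1$ and $P=w/\lceil w\rceil$ otherwise, so that $1/2<P\le1$. With $\xi_j=2\pi j/P$ and $1/0=\infty$, define

$$\Sigma(M)=\sum_{j=1}^M\frac1{V(\xi_j)},\qquad \mathcal E_m(\mathbf h)=\min\Big\{1,\frac1{mU^2}\Big\}+\min_{M\ge0}\Big\{(M+1)^{-2s}+\frac{\Sigma(M)}m\Big\}. \tag{1}$$

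The function $V$ is the variance of the numbers $k_\ell^{-\beta}$ at an *imaginary* exponent $\beta$. It is the diversity statistic of Kricheli et al., now needed at many frequencies. The statistic $U$ vanishes for every two-ray design.

**Theorem 1 (Minimax holdout error).**

(i) Every collinear design with $K\ge2$ satisfies $\mathcal R_m(\mathbf h)\ge c\,\mathcal E_m(\mathbf h)$.

(ii) Let $h_1=0$ and $w\le\mu$. Suppose that the links are power links, or that $\Psi$ is arbitrary and $w\le m^{-\epsilon}$ for a fixed $\epsilon>0$. Then $\mathcal R_m(\mathbf h)\le C\,\mathcal E_m(\mathbf h)$.

The constants depend only on the class, $\sigma$, $K$ and $\epsilon$. They do not depend on $m$ or on the ratios.

*Proof.* Appendices A.2–A.4.

The first term of (1) comes from two facts about the geometry of rays.

**Lemma 1 (On two rays, every surface is additive).** Let $e(x,y)$ be supported in a fixed square, and let $w>0$ be at most a fixed constant. There are functions $e_1,e_2$ such that $\rho_h(x)=e(x,x+h)-e_1(x)-e_2(x+h)$ satisfies, for all $n\ge0$ and $0\le h\le w$,

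$$\|e_1\|_{C^n}+\|e_2\|_{C^n}\le C_n\|e\|_{C^{n+1}},\qquad \|\rho_h\|_{C^n}\le C_n\,h(w-h)\,\|e\|_{C^{n+3}},$$

whenever the norms on the right are finite.

**Lemma 2 (Three rays measure the coupling).** For $0<h<w$, let $S_a=[a,a+w]\times[a+h,a+h+w]$ and

$$T_aF=\int_a^{a+w}F(x,x+h)\,dx-\int_a^{a+h}F(x,x+w)\,dx-\int_{a+h}^{a+w}F(x,x)\,dx .$$

If $F\in C^2(S_a)$, then $T_aF=\tfrac12\,wh(w-h)\,F_{xy}(z)$ for some $z\in S_a$.

*Proofs.* Appendix A.1.

### 3.2 The number of ratios

For $K\ge3$ and an integer $b\ge1/\mu$, consider the design

$$h_\ell=\frac{2^{(\ell-1)/(K-1)}-1}{b},\qquad \ell=1,\dots,K. \tag{2}$$

**Theorem 2 (Four ratios).** For every class of Definition 1, $\mathcal R_m^{\rm NC}\asymp m^{-2s/(2s+1)}$, and

$$\inf_{\mathbf h\text{ with }K\text{ rays}}\mathcal R_m(\mathbf h)\asymp\begin{cases}1,&K\le2,\\ m^{-3s/(3s+2)},&K=3,\\ m^{-2s/(2s+1)},&K\ge4.\end{cases}$$

For $K=3$, the rate is attained by (2) with $b=\lceil m^{1/(6s+4)}\rceil$. For $K=4$, it is attained with $b=\lceil m^\epsilon\rceil$ for any fixed $0<\epsilon\le1/(8s+4)$.

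The four-ray fan may thus narrow at an arbitrarily slow polynomial rate. The next result describes fans that do not narrow.

**Corollary 1 (Fixed ratios).** Fix a design with $K\ge2$.

(i) For every $\eta>0$, there are two laws in $\mathcal L$ that differ by at most $\eta$ on all rays and by at least $c\min\{1,\eta/U\}$ in $L^2(\mathcal H)$. Here $c$ depends only on the class.

(ii) If all the $k_\ell$ belong to one geometric progression, then $\mathcal R_m(\mathbf h)$ does not tend to zero, whatever $K$ is.

(iii) The risk is at least of order $m^{-s/(s+1)}$ if $K=3$, and of order $(\log m/m)^{2s/(2s+1)}$ if $K=4$. For power links, (2) with fixed $b$ attains both rates, and it attains $m^{-2s/(2s+1)}$ for $K\ge5$.

*Proofs.* Appendix A.5.

Since $U\le w^2/4$, part (i) says that a systematic misfit on a fan can be amplified by a factor of order $w^{-2}$ on the holdout. Adding runs or interior rays does not remove this factor.

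### 3.3 Extrapolation to larger scales

Smoothness alone says nothing about sizes beyond those sampled. Scaling laws are, however, given by formulas, and it is enough to know that some formula exists.

**Definition 4 (Closed-form laws).** A *closed-form law* on a fixed quadrant $x,y>x_0$ is a function $L=\phi(f(x)+g(y))$ with $f',g'<0<\phi'$. Each of $\phi,f,g$ must be a finite expression in real constants, arithmetic operations, $\exp$ and $\log$, defined throughout its domain. Powers are included.

**Theorem 3 (Three ratios identify every closed-form law).** Fix a compact segment of positive length on each of three distinct rays in the quadrant.

(i) Two closed-form laws that agree on these segments agree on the whole quadrant.

(ii) There is one estimator, using only noisy runs on these segments, such that $\hat L(x,y)\to L(x,y)$ in probability for every closed-form law $L$ and every point of the quadrant.

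(iii) For every Chinchilla law and every two ratios, some closed-form law agrees with it along both entire rays and nowhere else. If $\alpha>\beta$, the compute-optimal size of that law grows with exponent $2\beta/(\alpha+3\beta)$ in compute, instead of $\beta/(\alpha+\beta)$. The case $\alpha<\beta$ is symmetric.

*Proof.* Appendix A.6.

### 3.4 Applying the results to specific laws

The Chinchilla law has the identity link. So does the repeated-data law at a fixed epoch count, in the form fitted by Kricheli et al. The Kaplan and Droppo-Elibol laws have power links. The Skaling law $E+(AN^{-\alpha}+BD^{-\beta})^\gamma$ has the link $(t-E)^{1/\gamma}$.

The results for arbitrary links also cover any downstream metric that is a smooth function of such a loss with nonvanishing derivative, after a shift and a change of sign if needed.

None of the rates involves the exponent gap $|\alpha-\beta|$. The lower bounds are built around an arbitrary Chinchilla law, and the upper bounds include $\alpha=\beta$.

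## 4 Discussion and conclusions

**Two ratios cannot test the coupling.** A two-ray design can be well conditioned for an assumed formula and still carry no information on whether the coupling in that formula is right.

**Coverage matters for every $K$.** The cost of an unknown coupling is at least of order $\min\{1,1/(mw^4)\}$. This gives a mechanism by which a narrow fan with many rays can lose to a grid, although we have not tested it on data. In natural logarithms, $U=0.64$ for the 12-ray fan of Kricheli et al., and $U=0$ for their recipe $\{20,400\}$. The four ratios $\{20,44,116,400\}$, spaced approximately as in (2), give $U=2.18$.

**A design recipe.**

1. Use at least three ratios, and preferably four, spaced as in (2).
2. Choose the spread by evaluating (1) at the planned number of runs.
3. Before fitting an additive formula, estimate $T_aL$ from the runs. It must vanish, whatever the two terms are.

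**Limitations.** The law must be separable, which excludes general interactions such as those of Farseer (Li et al., 2025). Theorems 1 and 2 concern new ratios within the sampled ranges of $N$ and $D$. Theorem 3 reaches larger scales but gives no rate. For an arbitrary link and a fan of fixed spread, we prove only the lower bound. The noise is Gaussian, and the ratios are chosen deterministically in advance. Constants are not tracked, so the term involving $U$ may matter more at practical budgets than the gap between the three-ray and four-ray exponents.

## A Appendix - proofs and detailed derivations

Write $\Delta_hg=g(\cdot+h)-g$ and $\nu(\xi)=\max_\ell|\mathrm e^{\mathrm i\xi(h_\ell-h_1)}-1|$.

The number $V(\xi)$ is the variance of the unit complex numbers $z_\ell=\mathrm e^{\mathrm i\xi h_\ell}$. It equals $K^{-2}\sum_{\ell<\ell'}|z_\ell-z_{\ell'}|^2$ and is at most their mean squared distance from $z_1$. Hence

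$$\nu^2/K^2\le V\le\min\{1,\nu^2\}. \tag{3}$$

In particular, $\Sigma(M)\ge M$ and $\mathcal E_m\ge cm^{-2s/(2s+1)}$.

### A.1 Appendix - Proofs of Lemmas 1 and 2

**Lemma 1.** Put $\gamma(x)=e(x,x+w)-e(x,x)$, and

$$e_2(y)=\sum_{j\ge1}\gamma(y-jw),\qquad e_1(x)=e(x,x)-e_2(x).$$

At each point at most $C/w$ terms are nonzero, and $\|\gamma\|_{C^n}\le C_nw\|e\|_{C^{n+1}}$. This gives the first bound.

Since $\Delta_we_2=\gamma$, we have $\rho_0=\rho_w=0$. By the first bound, $\partial_h^2\rho_h(x)=e_{yy}(x,x+h)-e_2''(x+h)$ has $C^n$ norm at most $C_n\|e\|_{C^{n+3}}$. The error formula for linear interpolation in $h$, applied to each $x$-derivative, gives the second bound. ∎

**Lemma 2.** Let $X$ be uniform on $[0,w]$. Then $X'=(X-h)\bmod w$ is also uniform. With $\bar F(u,v)=F(a+u,a+h+v)$, we have

$$T_aF=w\,\mathbb E[\bar F(X,X)-\bar F(X,X')].$$

Insert $\bar F(u,v)=\bar F(u,0)+\bar F(0,v)-\bar F(0,0)+\int_0^u\!\int_0^v\bar F_{uv}$. The one-variable terms cancel, so $T_aF=w\iint\bar F_{uv}W$, where

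$$W(u,v)=\mathbb P(X>u,X>v)-\mathbb P(X>u,X'>v).$$

The first probability equals $\min\{\mathbb P(X>u),\mathbb P(X'>v)\}$, so $W\ge0$. Moreover,

$$\iint W=\mathbb EX^2-\mathbb EXX'=\tfrac12\mathbb E(X-X')^2=\tfrac12h(w-h).$$

The mean value theorem for integrals completes the proof. ∎

### A.2 Appendix - Proof of Theorem 1(i) (Lower bound)

We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12) in the following form. Suppose that $\bar L+\sum_{j\le M}\pm\varphi_j$ lies in $\mathcal L$ for all signs. Suppose also that the $\varphi_j$ are orthogonal in $L^2(\mathcal H')$ for some $\mathcal H'\subset\mathcal H$, and that $\varphi_j^2\le\sigma^2/(2m)$ at every allowed run. Then the risk is at least $c\sum_j\|\varphi_j\|^2_{L^2(\mathcal H')}$.

This covers adaptive strategies. By the chain rule, flipping one sign changes the distribution of the whole experiment by Kullback-Leibler divergence at most $1$.

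**Step 1: changing the link.** Write $L_0=f_0(x)+g_0(y)$, and let $\lambda=1+t$ with $t>0$ small. Let $e$ be $L_0^\lambda-L_0$ times a fixed smooth cutoff that equals $1$ on $\Omega$. Then $\|e\|_{C^{s+1}}\le Ct$. Apply Lemma 1, after shifting $y$ by the bounded amount $h_1$, and put

$$\tilde L=\big(L_0+e_1(x)+e_2(y)\big)^{1/\lambda}.$$

Since $L_0$ satisfies the constraints strictly, $\tilde L\in\mathcal L$ for all $t$ below a constant. On $\Omega$,

$$|\tilde L-L_0|\asymp|\tilde L^\lambda-L_0^\lambda|=|e-e_1-e_2|.$$

By Lemma 1, this is at most $CtU$ on every ray.

Fix a nonzero smooth $\chi\ge0$ supported in the interior of $\mathcal H$. Integration by parts gives

$$\iint(e-e_1-e_2)\chi_{xy}=\iint\lambda tL_0^{\lambda-2}f_0'g_0'\,\chi\ \ge\ ct .$$

Thus $\|\tilde L-L_0\|_{L^2(\mathcal H)}\ge ct$. Take $t$ to be a small multiple of $\min\{1,1/(\sqrt m\,U)\}$. Assouad's lemma with $M=1$ gives the first term of (1).

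**Step 2: adding oscillations.** Let $\mathcal S>0$ be the second term of (1). Let $M\ge1$ be the least integer with $\Sigma(M)/m\ge\mathcal S/2$. Evaluating the minimum in (1) at $M-1$ shows that $M^{-2s}\ge\mathcal S/2$.

Choose $0\le t_j\le1/(mV(\xi_j))$ with $\sum_{j\le M}t_j=\mathcal S/2$. Then $\sum_jj^{2s}t_j\le1$. For a small constant $c_0$, put

$$\varphi_j=c_0\sqrt{t_j}\,\big[\cos\xi_j(y-h_1)-\cos\xi_jx\big].$$

Each signed sum of the $\varphi_j$ changes $f_0$ and $g_0$ by at most $Cc_0$ in $H^s$, and hence in $C^1$. So $L_0+\sum\pm\varphi_j\in\mathcal L$.

On the rays, $\varphi_j^2\le c_0^2t_j\nu(\xi_j)^2\le c_0^2K^2/m$ by (3). On $[0,P]^2$, the $\varphi_j$ are orthogonal with squared norms $c_0^2t_jP^2$. The risk is therefore at least $c\mathcal S$. ∎

Repeating Step 2 with $V\equiv1$, $P=1$ and $h_1=0$ gives $\varphi_j^2\le4c_0^2/m$ everywhere. Hence

$$\mathcal R_m^{\rm NC}\ge cm^{-2s/(2s+1)}. \tag{4}$$

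### A.3 Appendix - A periodic extension that respects differences

Differences between rays reveal the functions $\Delta_{h_\ell}g$ only on an interval. The next lemma transfers them to a circle with no loss as $w\to0$.

Let $w\le\mu$ and $Q=10P$. Then $Q$ is an integer multiple of $w$, and $|I_2|\le5<Q\le10$.

**Lemma 3.** There is a linear map $g\mapsto g^\circ$ from functions on $I_3$ to $Q$-periodic functions with the following properties.

(i) $g^\circ=g$ on $[0,1]$, and $\|g^\circ\|_{H^n}\le C\|g\|_{H^n}$ for $n=0,s$.

(ii) For $0\le h\le w$, we have $\Delta_hg^\circ=\mathcal D_h(\Delta_hg,\Delta_wg)$ on the period $[-2\mu,Q-2\mu]$. Here $\mathcal D_h$ is a linear operator on pairs of functions on $I_2$, with norm at most $C$ both in $L^2$ and in $C^1$.

*Proof.* Let $\chi$ be a fixed smooth cutoff that equals $1$ on $[0,1]$ and is supported in $I_1$. Let $\kappa$ be the convolution of a fixed smooth probability density supported in $[0,1]$ with the uniform density on $[0,w]$. Then $\kappa$ is supported in $I_1$, and its derivatives are bounded uniformly in $w$.

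Put $\Pi u=w\sum_{j\in\mathbb Z}u(\cdot+jw)$, so that $\Pi\kappa=1$. For $u$ supported in $I_2$, at most $C/w$ translates meet a period. So $\Pi$ is uniformly bounded in $H^n$ and $C^1$ on such functions.

Set $p=\Pi(\kappa g)$, which is $w$-periodic, and $r=g-p$. Define $g^\circ=p+\chi r$ on the period, and extend it periodically. This gives (i).

For (ii), the product rule for differences gives

$$\Delta_hg^\circ=\Delta_hp+\chi(\cdot+h)(\Delta_hg-\Delta_hp)+(\Delta_h\chi)\,r,$$

$$\Delta_hp=\Pi\big[\kappa(\cdot+h)\Delta_hg+(\Delta_h\kappa)\,r\big].$$

The second line uses $\Pi[(\Delta_h\kappa)p]=p\,\Delta_h\Pi\kappa=0$. For $x\in I_2$,

$$r(x)=w\sum_j\kappa(x+jw)\,[g(x)-g(x+jw)].$$

Each bracket that contributes telescopes into at most $C/w$ values of $\pm\Delta_wg$ at points of $I_2$. So $r$ is the image of $\Delta_wg$ under a linear map of norm at most $C/w$, in $L^2$ and in $C^1$.

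In the formulas above, $r$ is always multiplied by $\Delta_h\chi$ or $\Delta_h\kappa$. These are supported in $I_2$ and have $C^1$ norm at most $Cw$, which cancels the factor $1/w$. ∎

### A.4 Appendix - Proof of Theorem 1(ii) (Upper bound)

A constant predictor has bounded risk. We may therefore assume that $m$ exceeds a constant and that $mU^2\ge1$, so $K\ge3$.

Split the runs into three batches. Each batch has $m'=\lfloor m/(3K)\rfloor$ runs on each ray, with independent $x_i$ uniform on $I_5$. Let $\psi_*$ be the true link, and let $L_\ell(x)=L(x,x+h_\ell)$.

**Step 1: linear functionals of the transformed loss.** The functions $L_\ell$ are uniformly Lipschitz. Cut $I_5$ into $\lceil m^{1/3}\rceil$ equal bins. On each bin, divide the sum of the first-batch responses of ray $\ell$ by the expected number of runs there, and clip the result to $\mathcal Y$. Before clipping, the bias is $O(m^{-1/3})$ and the fourth central moment is $O(m^{-4/3})$. So the resulting estimate $\bar L_\ell$ satisfies

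$$\sup_x\mathbb E(\bar L_\ell(x)-L_\ell(x))^4\le Cm^{-4/3}. \tag{5}$$

For a run on ray $\ell$ in a later batch and $\psi\in\Psi$, put

$$Z_i^\psi=\psi(\bar L_\ell(x_i))+\psi'(\bar L_\ell(x_i))\,(Y_i-\bar L_\ell(x_i)).$$

Given the first batch and $x_i$, its second moment is bounded. Its mean is $\psi(L_\ell(x_i))+O((\bar L_\ell-L_\ell)^2(x_i))$, uniformly in $\psi$.

Estimate $\int v\,\psi(L_\ell)$ from one batch by $\frac{|I_5|}{m'}\sum_iv(x_i)Z_i^\psi$, and call the error $\operatorname{err}(v,\psi)$. Then

$$\mathbb E|\operatorname{err}(v,\psi)|^2\le C\|v\|_2^2/m, \tag{6}$$

even if $\psi$ depends on earlier batches. Indeed, the conditional variance has this bound, and the bias is controlled by Cauchy-Schwarz and (5). We also have

$$\mathbb E\sup_{\psi\in\Psi}\ \sup_{\text{intervals }I\subset I_5}|\operatorname{err}(1_I,\psi)|^2\le C/m. \tag{7}$$

The bias in (7) is again controlled by (5). For the centered part, use the identity

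$$Z_i^\psi=\psi(L_-)+\psi'(L_-)(Y_i-L_-)+\int_{\mathcal Y}\psi''(t)\,(Y_i-t)\,1\{t<\bar L_\ell(x_i)\}\,dt .$$

Its coefficients are bounded uniformly over $\Psi$. By Minkowski's inequality, it suffices to bound the supremum over intervals for one fixed variable with bounded second moment. For that variable, symmetrize, sort the runs by $x_i$, and apply Doob's maximal inequality.

**Step 2: choosing the link.** Let $h$ be an offset with $h(w-h)=U$, and let $a_0=-4\mu$. For $t\in I_4$, put

$$G_t(F)=\frac2{wU}\int_{a_0}^tT_aF\,da .$$

This is a signed sum of integrals along three rays against trapezoidal weights of height at most $2/U$. A trapezoid is a mixture of interval indicators whose total weight is its height. By (7), the second batch therefore gives estimates $\hat G_t(\psi)$ of $G_t(\psi(L))$ whose largest error over $t$ and $\psi$ has mean square at most $C/(mU^2)$.

Choose $\hat\psi\in\Psi$ to minimize $\sup_t|\hat G_t(\psi)|$ to within $1/m$. This can be done measurably, since $\Psi$ is separable in $C^1$. Lemma 2 gives $G_t(\psi_*(L))=0$. Hence there is a random $\delta\ge1/m$ with

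$$\sup_t|G_t(\hat\psi(L))|\le\delta,\qquad \mathbb E\delta^2\le C/(mU^2). \tag{8}$$

**Step 3: the chosen link is nearly correct.** Let $\Phi=\hat\psi\circ\psi_*^{-1}$. Its derivatives of each order are uniformly bounded. Put $\tau(a)=f(a)+g(a)$ and $J=\tau(I_4)$. Let $\Theta$ be $\Phi$ minus its tangent line at $\tau(a_0)$. We claim that

$$\|\Theta\|_{C^1(J)}+w\|\Theta\|_{C^4(J)}\le C\delta . \tag{9}$$

The mixed derivative of $\hat\psi(L)=\Phi(f+g)$ is $q(x,y)=\Theta''(f(x)+g(y))f'(x)g'(y)$.

*Power links.* Here $\Phi(t)=t^\lambda$, with $t$ and $\lambda$ in fixed compact subsets of $(0,\infty)$. So $q$ has constant sign and $|q|\ge c|\lambda-1|$. Lemma 2 and (8) give $|\lambda-1|\le C\delta$. Since $\|\Theta\|_{C^4(J)}\le C|\lambda-1|$, (9) follows.

*Arbitrary links.* Put $z=\|\Theta\|_{C^1(J)}$ and $J^+=\tau([a_0,1+4\mu+2w])$. For $a\in I_4$, the square $[a,a+2w]^2$ contains $S_a$. By monotonicity, $f+g$ maps this square into $J^+$. So $q$ varies by at most $Cw\|\Theta\|_{C^3(J^+)}$ on it.

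By Lemma 2 and (8), the function $\Gamma(t)=\int_{a_0}^tq(a,a)\,da$ is then bounded on $I_4$ by $\delta+Cw\|\Theta\|_{C^3(J^+)}$. We also have

$$\Theta'(\tau(t))=\int_{a_0}^t\Big(\frac1{f'}+\frac1{g'}\Big)\,d\Gamma .$$

Integrating by parts and using $\Theta(\tau(a_0))=0$ gives

$$z\le C\delta+Cw\|\Theta\|_{C^3(J^+)}. \tag{10}$$

Let $u=w^{1/3}$ and fix an integer $n\ge3/\epsilon$, so that $u^n\le1/m\le\delta$. Every point of $J^+$ lies within $Cu$ of a subinterval of $J$ of length $cu$. The Taylor polynomial of $\Theta'$ of degree $n+2$ at that point is bounded by $z+Cu^{n+3}$ on the subinterval. Rescaling by $u$ and using the equivalence of norms on polynomials of fixed degree, we get

$$\|\Theta\|_{C^j(J^+)}\le C(u^{1-j}z+\delta),\qquad j=3,4 .$$

With $j=3$, (10) becomes $z\le C\delta+Cw^{1/3}z$. Since $w\le m^{-\epsilon}$ and $m$ is large, $z\le C\delta$. The case $j=4$ then gives (9).

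**Step 4: reduction to an additive problem.** Let $e$ be $\Theta(f+g)$ times a fixed smooth cutoff that equals $1$ on $I_3^2$ and is supported in $I_4^2$. On $I_3^2$,

$$\hat\psi(L)=\tilde f(x)+\tilde g(y)+e(x,y),$$

where $\tilde f,\tilde g$ are affine images of $f,g$ with bounded $H^s$ norms. Since $s\ge5$, the functions $f,g$ are bounded in $C^4$. So (9) gives $\|e\|_{C^1}\le C\delta$ and $\|e\|_{C^4}\le C\delta/w$.

Apply Lemma 1 to $e$. Put $g_1=\tilde g+e_2$ and $F_\ell=\hat\psi(L_\ell)$. Then $\|e_1\|_\infty+\|e_2\|_\infty\le C\delta$, and on $I_2$,

$$F_\ell-F_1=\Delta_{h_\ell}g_1+\rho_{h_\ell},\qquad \|\rho_{h_\ell}\|_{C^1}\le CU\delta/w,\qquad\rho_w=0. \tag{11}$$

On $\mathcal H$,

$$\hat\psi(L(x,y))=F_1(x)+g_1(y)-g_1(x)+O(\delta). \tag{12}$$

**Step 5: Fourier inversion.** For $j\ne0$, let $\xi_j'=2\pi j/Q$ and $\nu_j=\nu(\xi_j')$. Let $c_j$ be the Fourier coefficient of $g_1^\circ$ at $\xi_j'$, and choose a ray $\ell$ that attains $\nu_j$. By Lemma 3 and (11),

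$$(\mathrm e^{\mathrm i\xi_j'h_\ell}-1)\,c_j=\frac1Q\int\mathrm e^{-\mathrm i\xi_j'x}\,\mathcal D_{h_\ell}(F_\ell-F_1,F_K-F_1)\,dx-\frac1Q\int\mathrm e^{-\mathrm i\xi_j'x}\,\mathcal D_{h_\ell}(\rho_{h_\ell},0)\,dx .$$

The first term is a known linear functional of $F_1,F_\ell,F_K$, with bounded norm on $L^2$. By (6), the third batch estimates it with mean squared error at most $C/m$. Integration by parts bounds the second term by $CU\delta/(w|j|)$.

When $\nu_j>0$, define $\hat c_j$ by dividing the estimate of the first term by $\mathrm e^{\mathrm i\xi_j'h_\ell}-1$. Then (8) gives

$$\mathbb E|\hat c_j-c_j|^2\le\frac C{m\nu_j^2}\Big(1+\frac1{w^2j^2}\Big). \tag{13}$$

For $|j|>1/w$, the bracket is at most $2$. For $|j|\le1/w$, ray $K$ gives $\nu_j\ge c|j|w$. Over these $j$, the second part of (13) therefore sums to at most $C/(mw^4)\le C/(mU^2)$.

It remains to compare the two frequency grids. If $10$ divides $j>0$, then $\xi_j'=\xi_{j/10}$. Otherwise $\xi_j'w/(2\pi)=j/(10\lfloor1/w\rfloor)$ is at distance at least $w/10$ from the integers, so $\nu_j\ge cw$. Since $\nu$ is $w$-Lipschitz, in both cases $\nu(\xi_{\lceil j/10\rceil})\le C\nu_j$. By (3),

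$$\sum_{1\le|j|\le10M}\nu_j^{-2}\le C\,\Sigma(M).$$

Let $M$ attain the minimum in (1), and put $\hat g(y)=\operatorname{Re}\sum_{1\le|j|\le10M}\hat c_j\mathrm e^{\mathrm i\xi_j'y}$. By Lemma 3(i), the higher frequencies of $g_1^\circ=\tilde g^\circ+e_2^\circ$ have $L^2$ norm at most $C(M+1)^{-s}+C\delta$. Writing $\bar g$ for the mean of $g_1^\circ$, we conclude that

$$\mathbb E\|\hat g+\bar g-g_1\|_{L^2[0,1]}^2\le C\mathcal E_m .$$

**Step 6: assembling the prediction.** On $[0,1]$, the function $F_1$ is within $C\delta$ of a function with bounded $H^s$ norm. Use (6) to estimate its orthonormal coefficients in the space of piecewise polynomials of degree $s-1$ on $\lceil m^{1/(2s+1)}\rceil$ equal pieces. The resulting $\hat F_1$ has mean squared error at most

$$Cm^{-2s/(2s+1)}+C\,\mathbb E\delta^2\le C\mathcal E_m .$$

Define $\hat L(x,y)$ by clipping $\hat F_1(x)+\hat g(y)-\hat g(x)$ to $\hat\psi(\mathcal Y)$ and applying $\hat\psi^{-1}$. The constant $\bar g$ cancels, and $\hat\psi^{-1}$ is $\Lambda$-Lipschitz. So (12) gives $\mathbb E\|\hat L-L\|^2_{L^2(\mathcal H)}\le C\mathcal E_m$. ∎

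### A.5 Appendix - Proofs of Theorem 2 and Corollary 1

For $\theta\in\mathbb R^d$, let $\|\theta\|$ be its sup-norm distance to $\mathbb Z^d$. The vector is *badly approximable* if $\|j\theta\|\ge c_0j^{-1/d}$ for some $c_0>0$ and all $j\ge1$. By Perron's theorem, this holds whenever $1,\theta_1,\dots,\theta_d$ form a basis of a real number field (Schmidt, 1980, Chapter II). In particular, it holds for $\theta_i=2^{i/(d+1)}-1$, $1\le i\le d$.

**Step 1: a standard counting bound.** Let $a_1\le\dots\le a_n$ be the numbers $\|j\theta\|$, $1\le j\le n$, in increasing order.

Cut the torus into $\lfloor(n/i)^{1/d}\rfloor^d$ equal cubes. One cube contains $i+1$ of the points $0,\theta,\dots,n\theta$. Subtracting the one with the least index shows that $a_i\le2(i/n)^{1/d}$ for every $\theta$.

If $\theta$ is badly approximable, these points are $c_0n^{-1/d}$-separated. Comparing volumes gives $(i+1)c_0^d/n\le(3a_i)^d$, so $a_i\asymp(i/n)^{1/d}$.

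Summing over $i$ shows that, for every $\theta$,

$$\sum_{j\le n}\|j\theta\|^{-2}\ge c\,S_d(n),\qquad S_d(n)=\begin{cases}n^2,&d=1,\\ n\log(n+1),&d=2,\\ n,&d\ge3.\end{cases} \tag{14}$$

For badly approximable $\theta$, the sum is also at most $CS_d(n)$. In that case $\sum_{j\le n}\|j\theta\|^{-1}$ is $O(n\log(n+1))$ for $d=1$ and $O(n)$ for $d\ge2$.

**Step 2: lower bounds.** If $K=2$, then $U=0$, and Theorem 1(i) gives constant risk. One ray can only be worse.

For $K\ge3$, put $d=K-2$ and $b=\max\{1,\lfloor1/w\rfloor\}$. Then $U\le Cb^{-2}$, and $\xi_{bj}w\in2\pi\mathbb Z$ for all $j$. Let $\vartheta\in\mathbb R^d$ have coordinates $b(h_\ell-h_1)/P$ for $1<\ell<K$. By (3) and (14),

$$V(\xi_{bj})\le(2\pi\|j\vartheta\|)^2,\qquad \Sigma(M)\ge c\,S_d(\lfloor M/b\rfloor). \tag{15}$$

Now let $K=3$ and $M_*=m^{3/(6s+4)}$, so that

$$M_*^{-2s}=M_*^{4/3}/m=m^{-3s/(3s+2)}.$$

If $b\ge M_*^{1/3}$, the first term of (1) is at least $cM_*^{4/3}/m$. If $b<M_*^{1/3}$, consider the second term. Every $M\le M_*$ has $(M+1)^{-2s}\ge cM_*^{-2s}$. By (15), every $M>M_*$ has $\Sigma(M)\ge cM_*^{4/3}$. This proves the lower bound for $K=3$.

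The lower bounds for $K\ge4$ and for non-collinear designs follow from (4).

**Step 3: upper bounds.** Design (2) is $(0,\theta_1,\dots,\theta_d,1)/b$, with the badly approximable $\theta$ above. It has $w=1/b$, $P=1$ and $U\asymp b^{-2}$.

Write $j=bn+i$ with $|i|\le b/2$. Then $\|jh_K\|=|i|/b$ and $\|n\theta\|\le\max_\ell\|jh_\ell\|+|i|/b$. Hence

$$\nu(\xi_j)\ge c\,(|i|/b+\|n\theta\|).$$

For $t>0$, we have $\sum_{i\in\mathbb Z}(|i|/b+t)^{-2}\le t^{-2}+2b/t$. The terms with $n=0$ contribute $O(b^2)$ to $\Sigma(M)$. By (3),

$$\Sigma(M)\le Cb^2+C\sum_{1\le n\le2M/b}\big(\|n\theta\|^{-2}+b\|n\theta\|^{-1}\big).$$

For $M\ge2$, Step 1 now gives

$$\Sigma(M)\le C\begin{cases}b^2+(M/b)^2+M\log M,&K=3,\\ b^2+(M/b)\log M+M,&K=4,\\ b^2+M,&K\ge5.\end{cases} \tag{16}$$

For $K=3$, take $M=\lceil M_*\rceil$ and $b=\lceil M_*^{1/3}\rceil$. Then $U^{-2}+\Sigma(M)\le CM_*^{4/3}$.

For $K=4$, take $M=\lceil m^{1/(2s+1)}\rceil$ and $b=\lceil m^\epsilon\rceil$. Then $b^4\le CM$ and $\log M\le Cb$, so $U^{-2}+\Sigma(M)\le CM$.

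In both cases Theorem 1(ii) applies for large $m$ and gives the stated rate. A strategy with more rays, or with unrestricted points, can use just these four rays. This proves Theorem 2.

**Step 4: fixed ratios.** For part (i) of Corollary 1, use the pair $L_0,\tilde L$ of Appendix A.2, with $t$ a small multiple of $\min\{1,\eta/U\}$. The constants in that step do not involve $K$.

For part (ii), the case $K=2$ is covered by Step 2. For $K\ge3$, the vector $\vartheta$ is rational. So (15) gives $V(\xi_j)=0$ for some $j$, and then $\mathcal E_m\ge j^{-2s}$ for all $m$.

For part (iii), $b$ is fixed. As $M\to\infty$, (15) shows that $\Sigma(M)$ is at least of order $S_d(M)$, and (16) shows that design (2) attains this order. Minimize $(M+1)^{-2s}+S_d(M)/m$ over $M$ and apply Theorem 1. ∎

### A.6 Appendix - Proof of Theorem 3 (Closed-form laws)

Closed-form laws are real analytic and definable in the real exponential field. Inverses, compositions and derivatives of definable functions are definable. Wilkie (1996) proved that every definable subset of $\mathbb R$ is a finite union of points and intervals. Consequently:

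> (∗) A definable analytic function on an interval that takes some value infinitely often is constant.

**Step 1: identification.** Shift $y$ so that the three offsets are $0<h<w$. Suppose that $L=\phi(f+g)$ and $\tilde L=\tilde\phi(\tilde f+\tilde g)$ agree on the segments. By analyticity, they agree along the three entire rays.

Let $J$ be the open interval of values of $f+g$ on the middle ray. Then $\Phi=\tilde\phi^{-1}\circ\phi$ is defined, analytic and definable on $J$. The lower-left and upper-right corners of $S_a$ lie on the middle ray. So for large $a$, the function $f+g$ maps $S_a$ into $J$.

On the three rays within $S_a$, the function $\Phi(f+g)$ equals the additive function $\tilde f+\tilde g$. Hence $T_a\Phi(f+g)=0$. By Lemma 2, $\Phi''$ vanishes somewhere in $(f+g)(S_a)$. These sets are disjoint for values of $a$ more than $w$ apart. By (∗), $\Phi''\equiv0$, so $\Phi(t)=pt+p_0$ for constants $p,p_0$.

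Comparing the two outer rays now shows that $\tilde g-pg$ has period $w$ on a half-line. By (∗), it is constant. The identity on any one ray then gives

$$\tilde f(x)+\tilde g(y)=\Phi(f(x)+g(y))$$

for all large $x$ and $y$. Thus $\tilde L=L$ on an open set, and by analyticity on the whole quadrant.

**Step 2: a universal estimator.** Up to the values of their constants, there are countably many triples of expressions. For each triple, the constants that yield a closed-form law form a definable set. By cell decomposition (van den Dries, 1998, Chapter 3), this set is a finite union of locally closed sets, and hence a countable union of compact sets.

The law depends continuously on the constants. So the closed-form laws form an increasing union of sets $\mathcal F_1\subset\mathcal F_2\subset\cdots$, each compact for locally uniform convergence.

Sample the three segments uniformly and form the unclipped histograms of Appendix A.4. Their $L^2$ error is $O_P(m^{-1/3})$. Find the least $i$ for which some law in $\mathcal F_i$ is at $L^2$ distance less than $m^{-1/4}$ from the histograms. Return the first such law in a fixed dense sequence of $\mathcal F_i$, or return $0$ if there is no such $i$.

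Let the true law lie in $\mathcal F_{i_0}$. With probability tending to one, the output lies in $\mathcal F_{i_0}$ and is within $2m^{-1/4}$ of $L$ in $L^2$ of the segments. By Step 1, restriction to the segments is a continuous injection on the compact set $\mathcal F_{i_0}$. Its inverse is therefore continuous, which proves (ii).

**Step 3: two ratios.** The function $z\mapsto2ABz^{\beta/(\alpha+\beta)}$ is increasing and strictly concave, and it vanishes at $0$. Let $c_1+c_2z$ be its secant through the points $z=k_1^{-\alpha-\beta}$ and $z=k_2^{-\alpha-\beta}$. Then $c_1,c_2>0$. Define the closed-form law

$$\tilde L=E+\Big[\big(A^2N^{-2\alpha}+c_1N^{-\alpha-\beta}\big)+\big(B^2D^{-2\beta}+c_2D^{-\alpha-\beta}\big)\Big]^{1/2}.$$

On the ray $D=kN$, it differs from the Chinchilla law $L$ through

$$(\tilde L-E)^2-(L-E)^2=N^{-\alpha-\beta}\big(c_1+c_2k^{-\alpha-\beta}-2ABk^{-\beta}\big).$$

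By strict concavity, this vanishes exactly at $k=k_1$ and $k=k_2$.

At fixed compute $6ND$, the optimum of $\tilde L$ satisfies

$$2\alpha A^2N^{-2\alpha}+(\alpha+\beta)c_1N^{-\alpha-\beta}=2\beta B^2D^{-2\beta}+(\alpha+\beta)c_2D^{-\alpha-\beta}.$$

As compute grows, this forces both $N$ and $D$ to tend to infinity. For $\alpha>\beta$, the leading terms give $N^{\alpha+\beta}\asymp D^{2\beta}$. Hence $N\asymp(ND)^{2\beta/(\alpha+3\beta)}$, which proves (iii). ∎
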